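\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathbb F}
\def\cF{\mathcal F}\def\cL{\mathcal L}\def\cD{\mathcal D}
\def\de{{\rm d}}\def\eps{\varepsilon}
\def\sM{{\sf M}}\def\sn{{\sf n}}\def\Ball{{\sf B}}\def\Sol{{\sf Sol}}
\def\amask{\alpha_{\rm mask}}\def\adiff{\alpha_{\rm diff}}
\def\adyn{\alpha_{\rm d}}\def\aperc{\alpha_{\rm perc}}
\def\Dmask{\Delta_{\rm mask}}\def\Ddiff{\Delta_{\rm diff}}
\DeclareMathOperator{\Var}{Var}

\title{Continuous versus Masked Diffusions with Local Denoisers:\\ The Role of the Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
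Discrete data can be generated by unmasking one symbol at a time, or by embedding the symbols in Euclidean space and running a Gaussian diffusion. Experiments on random Boolean constraint satisfaction problems favor the second method. We prove that, for denoisers of bounded radius, the answer depends on the size $q$ of the alphabet. For random linear equations over $\F_q$ with $k\ge3$ variables each, we compare the densities $\amask$ and $\adiff$ at which long-range correlations first appear along the two processes. $(i)$~For $q=2$ and every $k$, we have $\adiff>\amask$, and no symmetric coordinatewise noise has a lower threshold than masking. $(ii)$~As $q\to\infty$, for every embedding with a transitive symmetry group (such as one-hot), $\adiff$ drops to the percolation threshold $1/(k(k-1))$, while $\amask\approx e/k$ does not move. We compute the resulting excess loss to leading order. $(iii)$~We give a separate family of distributions, on regular graphs of large girth, which masked diffusions of radius one sample exactly. On these, the one-hot diffusion with the optimal radius-$r$ denoiser, run to signal-to-noise ratio $\tau\log q$, violates almost all constraints whenever $r\ge20\tau\ge 20$ and $q$ is large in terms of $r$, $\tau$ and the degree.
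\end{abstract}

\section{Introduction}

Diffusion models for discrete data come in two main forms. Masked diffusions \cite{AJH} reveal the symbols one by one. Continuous diffusions \cite{HJA} represent each symbol by a vector, for instance its indicator or its binary digits \cite{CZH}, and remove Gaussian noise from all vectors at once. Both are exact when the denoiser is exact, so a comparison only makes sense under a constraint on the denoiser.

Bhatt, Gupta, Kolossov and Montanari \cite{BGKM} proposed to make this comparison on random constraint satisfaction problems (CSPs), with denoisers that see a bounded neighborhood of each variable. Following \cite{MRS,RS,GDKZ}, they attach to the two methods critical constraint densities $\amask$ and $\adiff$. Their first finding is that continuous diffusions do better. For $k$-XORSAT, their numerical estimates give $\adiff>\amask$ for $3\le k\le10$. All the CSPs in that work are Boolean, whereas text and tabular data use large alphabets.

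We address two questions. \emph{First,} can the advantage of continuous diffusions be proved? \emph{Second,} does it persist on large alphabets? We use the $q$-ary version of XORSAT. Its random hypergraph and its masked threshold do not depend on $q$, which isolates the effect of the alphabet on the continuous process.

The masked side is well understood. Chatterjee et al.\ \cite{CCK} proved that $\amask$ is the threshold of belief propagation (BP) guided decimation on XORSAT. Huang, Li and Montanari \cite{HLMa,HLMb} characterized the success of finite-window masked diffusions on a class of random graphical models, and located the threshold for the antiferromagnetic Potts model. These papers do not treat Gaussian noise. Ghio et al.\ \cite{GDKZ} compared the two thresholds in several models by statistical physics methods. Chen and Wang \cite{CW} proved a separation in the number of calls to an approximate denoiser, in favor of Gaussian noise. Montanari and Vu \cite{MV} derived failures of continuous diffusions from information-computation gaps. Practical difficulties of Gaussian noise on discrete data are studied in \cite{PSZ,SEM}. We know of no earlier proof of a strict inequality between $\amask$ and $\adiff$ for a sparse random CSP.

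Our findings are as follows.

\emph{1. On bits, masking is the worst symmetric noise.} For $k$-XORSAT with $\alpha<\amask$, no symmetric coordinatewise channel creates long-range correlations. Moreover $\adiff>\amask$ for all $k\ge3$.

\emph{2. On large alphabets, the order is reversed.} For embeddings with a transitive symmetry group, $\adiff$ tends to the percolation threshold as $q\to\infty$. No noise can have a lower threshold, and it is below $\amask$ by a factor of order $k$. To leading order, the best local denoiser loses $(\log q)/(k-1)$ nats for each independent cycle of the factor graph.

\emph{3. An optimal local denoiser can generate noise.} The first two results concern thresholds and losses. For the one-hot embedding and a simpler CSP on regular graphs of large girth, we also analyze the generated samples. Fix a terminal signal-to-noise ratio $\tau\log q$ and a radius $r\ge20\tau\ge20$. As $q\to\infty$, almost every constraint is violated, although masked diffusions are exact at radius one.

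\section{Setting and background}\label{sec:setting}

\noindent{\bf Random linear equations.} Fix $k\ge3$, a prime power $q$ and $\alpha>0$, and write $d=k\alpha$. The matrix $A\in\F_q^{M\times N}$, with $M=\lfloor\alpha N\rfloor$, has independent rows. Each row has $k$ independent uniform nonzero entries, at $k$ uniformly random distinct positions. We draw $x$ uniformly from $\F_q^N$ and set $b=Ax$. Given the instance $G=(A,b)$, the vector $x$ is a uniformly random solution.

The dynamical threshold $\adyn(k)$ is the least $\alpha$ for which $p=1-e^{-dp^{k-1}}$ has a solution $p>0$. For $\alpha<\adyn$, leaf removal deletes all constraints with high probability \cite{Mol}. In that case $A$ has rank $M$ and $b$ is uniform, so $q=2$ gives the usual random $k$-XORSAT. It also follows that $\adyn\le1$, and that $H(x|G)/N\to(1-\alpha)\log q$ for $\alpha<\adyn$. The factor graph acquires a giant component at
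\[
\aperc(k)=\frac1{k(k-1)}.
\]

\noindent{\bf Masked diffusions.} Let $U_i$ be i.i.d.\ uniform in $[0,1]$. At time $t\in[0,1]$ we observe $y_i(t)=x_i$ if $U_i\le t$, and $y_i(t)=*$ otherwise. The sampler draws the variables in the order of the $U_i$, each from an estimate of its conditional law.

\noindent{\bf Continuous diffusions.} An \emph{embedding} is an injective map $\varphi$ from the alphabet to a Euclidean space of any dimension. At time $t\ge0$ we observe
\[
y_i(t)=t\varphi(x_i)+B_i(t),
\]
where the $B_i$ are independent standard Brownian motions. Up to a change of time and scale, this is the process of \cite{BGKM} with identity weights. Given a denoiser $m_i$ estimating $\varphi(x_i)$, the sampler solves
\begin{equation}\label{eq:sde}
\de\hat y_i=m_i(\hat y,t)\,\de t+\de B_i,\qquad \hat y(0)=0 .
\end{equation}
We call $\varphi$ \emph{transitive} if the isometries that preserve its image act transitively on that image. One-hot vectors, the vertices of a hypercube and the vertices of a regular polygon are examples, under any labeling by symbols. For $q=2$, all embeddings are equivalent to $\{+1,-1\}$.

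We will use the I-MMSE identity \cite{GSV}. If $(x,\cD)$ is independent of the Brownian motions, then for $0\le t\le t'\le\infty$,
\begin{equation}\label{eq:immse}
\frac12\int_t^{t'}\sum_i\E\big\|\varphi(x_i)-\E[\varphi(x_i)|\cD,y(u)]\big\|^2\de u=H(x|\cD,y(t))-H(x|\cD,y(t')),
\end{equation}
where the last term is zero for $t'=\infty$.

\noindent{\bf Local denoisers.} Two variables are at distance one if they share a constraint. The ball $\Ball(i,r)$ consists of the variables within distance $r$ of $i$ and the constraints among them. An \emph{$r$-local} denoiser only uses $\cF_{i,r}(t)$, which comprises this sub-instance and the observations $y(t)$ on it. The optimal one is the posterior given $\cF_{i,r}(t)$, which BP computes when the ball is a tree. Its losses per variable are
\begin{align*}
\cL^{\rm diff}_{N,r}&=\frac1{2N}\sum_i\int_0^\infty\E\big\|\varphi(x_i)-\E[\varphi(x_i)|\cF_{i,r}(t)]\big\|^2\de t,\\
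\cL^{\rm mask}_{N,r}&=\frac1N\sum_i\int_0^1\frac{H(x_i|\cF_{i,r}(t))}{1-t}\,\de t .
\end{align*}
These are the usual variational bounds on the negative log-likelihood. Without the locality constraint, both equal $H(x|G)/N$. For $\alpha<\adyn$ we define the \emph{excess losses} $\Ddiff$ and $\Dmask$ by
\[
\Delta=\lim_{r\to\infty}\lim_{N\to\infty}\cL_{N,r}-(1-\alpha)\log q\ \ge0 .
\]
This is the limiting Kullback--Leibler divergence, per variable, of the true trajectory from the sampler's trajectory.

\noindent{\bf Phase transitions.} The ball around a random variable converges in total variation to the first $r$ generations of a random tree $T$ with root $o$. In $T$, each variable has ${\sf Poisson}(d)$ child constraints and each constraint has $k-1$ child variables. The coefficients and $x,b,y$ are drawn as above. The loss of a single variable is at most $\log q$ and decreases with $r$, so the limits defining $\Delta$ exist and can be computed on $T$.

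Let $\cF_r(t)$ be the local information at $o$. Let $\cF_r^+(t)$ contain in addition the values of $x$ in generation $r$. \emph{Reconstruction} holds at time $t$ if
\[
\lim_{r\to\infty}\big[H(x_o|\cF_r(t))-H(x_o|\cF^+_r(t))\big]>0 .
\]
For each process, its threshold $\amask$ or $\adiff(k,q,\varphi)$ is the infimum of the $\alpha$ for which reconstruction holds at some time.\footnote{In \cite{BGKM} the threshold is the supremum of the $\alpha$ for which reconstruction never holds. Our results apply to either convention, because the lower bound on $\Ddiff$ in Appendix~\ref{app:large} is uniform in $\alpha<\adyn$, and reconstruction holds at $t=0$ for $\alpha\ge\adyn$.} The next statement is essentially known \cite{RS,CCK,BGKM}. We include a short proof in the appendix.

\begin{proposition}\label{prop:basic}
$(a)$ For either process, if $\alpha<\adyn$ and reconstruction holds at no time, then $\Delta=0$.

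$(b)$ For every $q$, $\amask(k)=\frac1k\big(\frac{k-1}{k-2}\big)^{k-2}<\adyn(k)$. For $\alpha<\adyn$, we have $\Dmask>0$ if and only if $\alpha>\amask$.
\end{proposition}

\section{Main results}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{On bits, masking is the worst symmetric noise}

\begin{theorem}\label{thm:bits}
Let $q=2$ and $k\ge3$.
\begin{enumerate}
\item[$(a)$] If $\alpha<\amask(k)$, there is no reconstruction when the $x_i$ are observed independently through any fixed binary-input symmetric channel.
\item[$(b)$] For continuous diffusions, $\adiff(k,2)>\amask(k)$.
\end{enumerate}
\end{theorem}

Part $(a)$ covers uniform discrete diffusions, among others. The proof expands mutual information in the even moments $\sM_n$ of the posterior mean. Near a fixed point, one step of BP multiplies the contribution of the $n$-th moment by $d(k-1)(1-\sM_n)\sM_n^{k-2}$, whose maximum is exactly $\alpha/\amask$. Under masking all moments coincide, so they reach the maximum together. Under Gaussian noise they cannot.

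The moment expansion is standard in coding theory \cite{RU,KYMP}, as is the extremal role of erasures in a single BP step \cite{SSZ}. Proving uniqueness by contraction along the degradation order is the approach of \cite{ACGP}.

\subsection{On large alphabets, the continuous threshold drops to percolation}

Let $s$ be the least solution in $[0,1]$ of $s=e^{-d(1-s^{k-1})}$. This is the probability that $T$ is finite. Define
\[
\Gamma_k(\alpha)=\alpha(1-s^k)-\frac{1-s}{k-1}.
\]

\begin{theorem}\label{thm:large}
Fix $k\ge3$. For each prime power $q$, let $\varphi_q$ be any transitive embedding of $\F_q$. Then, for every $\alpha<\adyn(k)$,
\[
\lim_{q\to\infty}\frac{\Ddiff}{\log q}=\Gamma_k(\alpha),
\]
and $\Gamma_k(\alpha)>0$ if and only if $\alpha>\aperc(k)$. Consequently,
\[
\lim_{q\to\infty}\adiff(k,q,\varphi_q)=\frac1{k(k-1)} .
\]
\end{theorem}

The radius tends to infinity before $q$ does, so no bounded radius removes this loss. The giant component has about $(1-s)N$ variables and $\alpha(1-s^k)N$ constraints, and hence about $(k-1)\Gamma_k(\alpha)N$ independent cycles. Combining the two theorems with Proposition~\ref{prop:basic} gives separations in both directions.

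\begin{corollary}\label{cor}
Fix $k\ge3$. For $q=2$, we have $\Ddiff=0<\Dmask$ on the nonempty interval $\amask<\alpha<\adiff$. For each $\alpha\in(\aperc,\amask]$ and all large enough $q$, we have $\Dmask=0<\Ddiff$ for every transitive embedding.
\end{corollary}

For instance, $\amask(4)=0.5625$. The continuous threshold for $k=4$ is about $0.63$ at $q=2$, according to the numerics of \cite{BGKM}, and tends to $1/12$. At $\alpha=1/2$, local masked diffusions attain the true perplexity $q^{1/2}$. The best local bound for continuous diffusions is $q^{1/2+\Gamma_4(1/2)+o(1)}$, with $\Gamma_4(1/2)\approx0.21$.

The intuition is the following. On a large alphabet, Gaussian noise leaves nearly the same uncertainty $\eps\log q$ about every symbol. An equation removes $\log q$ nats, so a set of variables is resolved once it has more than $\eps$ equations per variable. A tree has fewer than $1/(k-1)$ equations per variable, and a giant component has more. A local denoiser only sees trees, and therefore resolves the variables too late. This resembles the boundary effects in Hajek's load balancing problem \cite{Haj}. Masking instead reveals some symbols completely, which cuts the instance into pieces.

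\subsection{An optimal local denoiser can generate noise}

For continuous diffusions, a positive excess loss does not by itself imply that the final sample is wrong, because later steps might repair earlier errors. We now give a case in which no repair occurs.

Take a $d$-regular graph and put independent uniform labels from $\{1,\dots,p\}$ on its edges. Let $x_i$ be the list of the $d$ labels at vertex $i$, so that the alphabet has size $q=p^d$. Then $x$ is a uniform solution of the \emph{edge-matching} CSP, which asks the two ends of each edge to agree on its label. On a cycle, $x$ is the sequence of overlapping pairs of a random string. Masked diffusions of radius one sample $x$ exactly, in any order: they copy the labels of the revealed neighbors and draw the other labels uniformly.

With the one-hot embedding, $y_i$ has one coordinate $y_i(a)$ for each symbol $a$. Let $\Lambda_i$ be the vertex set of $\Ball(i,r)$, and let $\Sol(\Lambda_i)$ be the set of solutions of the constraints within it. The optimal $r$-local denoiser is
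\begin{equation}\label{eq:den}
m_i(y)(a)=\frac{\sum_{z\in\Sol(\Lambda_i):\,z_i=a}\exp\big(\sum_{j\in\Lambda_i}y_j(z_j)\big)}{\sum_{z\in\Sol(\Lambda_i)}\exp\big(\sum_{j\in\Lambda_i}y_j(z_j)\big)} .
\end{equation}
We run \eqref{eq:sde} until time $\tau\log q$ and output $\hat x_i=\arg\max_a\hat y_i(a)$. With the exact, nonlocal denoiser, any $\tau>2$ gives each $\hat x_i$ an error probability that vanishes as $q\to\infty$. Indeed the signal $\tau\log q$ then exceeds the largest noise coordinate, which is about $\sqrt{2\tau}\log q$.

\begin{theorem}\label{thm:noise}
Fix $d\ge2$, $\tau\ge1$ and a radius $r$ such that the ball of radius $r$ in the $d$-regular tree has at least $40\tau$ vertices. (Any $r\ge20\tau$ will do.) There are $c>0$ and $q_0$, depending only on $d,\tau,r$, with the following property.

For $q=p^d\ge q_0$ and every finite $d$-regular graph of girth greater than $2r+1$, the output of the continuous diffusion with denoiser \eqref{eq:den} satisfies any given constraint with probability at most $q^{-c}$.
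\end{theorem}

Optimal local denoisers on images are known to produce locally consistent patchworks \cite{KG}. Here even adjacent symbols disagree. The posterior on each ball behaves like a random energy model \cite{Der}, and condenses on a few configurations. Different balls select configurations that have no symbol in common at any vertex. Each configuration is therefore reinforced at its center only, and the noise at its other vertices dislodges it before the reinforcement can build up.

\section{Conclusion}

For local denoisers, we have proved the following.
\begin{enumerate}
\item The advantage of continuous diffusions on random $k$-XORSAT holds for all $k\ge3$, in terms of thresholds and excess loss (Theorem~\ref{thm:bits}, Corollary~\ref{cor}).
\item Over large fields and with transitive embeddings, the comparison is reversed (Theorem~\ref{thm:large}). A ranking obtained on Boolean benchmarks need not transfer to large alphabets.
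\item On edge-matching instances, with fixed $r\ge20\tau\ge20$ and large $q$, the one-hot samples themselves are invalid (Theorem~\ref{thm:noise}).
\end{enumerate}

Several questions remain open. Theorems~\ref{thm:bits} and~\ref{thm:large} do not determine the probability of generating a solution. Theorem~\ref{thm:noise} does not cover longer runs at a given radius, or a radius that grows with $q$. Our estimates do not locate the alphabet size at which the two thresholds cross. Finally, we do not know whether a non-transitive embedding can keep $\adiff$ above $\amask$ as $q\to\infty$.

\appendix
\section{Proofs}\label{app:proofs}

We write $g(p)=d(k-1)(1-p)p^{k-2}$. On $[0,1]$, this function has a unique maximum, at $p_*=(k-2)/(k-1)$.

\subsection{Proof of Proposition \ref{prop:basic}}

$(a)$ Give the denoiser at $i$ the values of $x$ at distance exactly $r$, in addition to $\cF_{i,r}(t)$. The rest of $G$ and $y$ then carries no further information about $x_i$. Hence the resulting loss is at most $H(x|G)/N$. Letting $N\to\infty$, the tree losses built from $\cF^+_r$ and $\cF_r$ satisfy $\cL_r^+\le(1-\alpha)\log q\le\cL_r$.

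Without reconstruction, the difference of their integrands tends to zero at each $t$; for the square loss, use Pinsker's inequality. Both integrands are dominated by that of $\cL_0$, so $\cL_r-\cL_r^+\to0$.

$(b)$ Under masking, the posterior of $x_o$ is either uniform or a point mass. The probability of a point mass evolves with $r$ by the map $p\mapsto1-(1-t)e^{-dp^{k-1}}$. It converges to the least fixed point for $\cF_r$, and to the greatest for $\cF_r^+$. The fixed points solve
\begin{equation}\label{eq:erasure}
t=\vartheta(p):=1-(1-p)e^{dp^{k-1}},\qquad\text{and}\qquad\vartheta'(p)=e^{dp^{k-1}}(1-g(p)).
\end{equation}
We have $\vartheta(0)=0$, $\vartheta'(0)=1$, and $\vartheta(p)<1=\vartheta(1)$ for $p<1$. So the fixed point is unique for all $t$ exactly when $g(p_*)\le1$. This gives the formula for $\amask$, and shows that $g(p_*)=\alpha/\amask$. At $\alpha=\amask$, the function $\vartheta(p)/p$ is bounded away from zero. It stays so for slightly larger $\alpha$, whence $\amask<\adyn$.

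Let $\bar\vartheta$ be the running maximum of $\vartheta$, and let $h(p)=e^{-dp^{k-1}}$. The limiting loss is $\log q\int_0^1h\,\de\bar\vartheta$, while $\int_0^1h\,\de\vartheta=\int_0^1(1-g)=1-\alpha$. Integrating by parts,
\[
\Dmask=\log q\int_0^1(\bar\vartheta-\vartheta)\,|h'|\,\de p .
\]
This is positive exactly when $\vartheta$ is not monotone. \qed

\subsection{Proof of Theorem \ref{thm:bits}}

\noindent{\bf Channels.} We identify a binary-input symmetric channel $z$ with the law of $|m|$, where $m$ is the posterior mean of a uniform $\pm1$ input. Put $\sM_n(z)=\E m^{2n}$. We write $z\preceq z'$ if $z$ is a degraded version of $z'$. The channel $z\circledast z'$ observes one bit through both $z$ and $z'$. The channel $z\boxplus z'$ observes two uniform bits, one through each channel, and its input is their product. We use the following standard facts \cite[Chapter 4]{RU}, \cite{KYMP}.
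\begin{itemize}
\item The mutual information is $I(z)=\sum_{n\ge1}a_n\sM_n(z)$, with $a_n=1/(2n(2n-1))$.
\item We have $\sM_n(z\boxplus u)=\sM_n(z)\sM_n(u)$ and $I(z\circledast u)+I(z\boxplus u)=I(z)+I(u)$. Therefore
\begin{equation}\label{eq:dual}
I(z\circledast u)-I(z)=\sum_na_n(1-\sM_n(z))\,\sM_n(u).
\end{equation}
\item The moments and both operations are monotone for $\preceq$ and weakly continuous. Monotone sequences converge, and $\preceq$ is preserved under limits.
\item The Bhattacharyya parameter ${\sf Z}(z)=\E\sqrt{1-m^2}$ is multiplicative under $\circledast$. It equals $1-\sum_nb_n\sM_n(z)$ for some constants $b_n>0$.
\item Every $z$ is a degraded version of the erasure channel that reveals its input with probability $\E|m|$.
\end{itemize}

Let $\sn_t$ be the Gaussian channel at time $t$. It satisfies $\sn_t\circledast\sn_{t'}=\sn_{t+t'}$, $I(\sn_t)\le t/2$ and ${\sf Z}(\sn_t)=e^{-t/2}$.

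We treat both parts of the theorem together, by observing each variable through $c\circledast\sn_t$. In case $(a)$, $c$ is the given channel, $\alpha<\amask$, and we are interested in $t=0$. In case $(b)$, $c$ carries no information, and $\alpha\le\alpha_1$ for a fixed $\alpha_1\in(\amask,\adyn)$.

One generation of the tree acts on channels by
\[
\Phi_t(z)=c\circledast\sn_t\circledast\big(z^{\boxplus(k-1)}\big)^{\circledast{\sf Poisson}(d)},
\]
where the Poisson number is part of the output. This map is monotone in $z$, $t$ and $\alpha$. The channels from $x_o$ to $\cF_r$ and to $\cF^+_r$ converge to its least and greatest fixed points, $z_t^0$ and $z_t^+$. We must show that these coincide.

For a pair $z\preceq z'$, put $w_n=a_n(\sM_n(z')-\sM_n(z))\ge0$. Then $\sum_nw_n=I(z')-I(z)$, and this vanishes only if $z=z'$.

\begin{lemma}\label{lem:step}
If $z\preceq z'$, then
\[
I(\Phi_tz')-I(\Phi_tz)\le d(k-1)\sum_n\big(1-\sM_n(\Phi_tz)\big)\,\sM_n(z')^{k-2}\,w_n .
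\]
\end{lemma}
\begin{proof}
Let $u=z^{\boxplus(k-1)}$ and $u'=(z')^{\boxplus(k-1)}$. For $\sigma\in[0,1]$, let $v_\sigma$ be the $\circledast$-product of $c\circledast\sn_t$, of ${\sf Poisson}(d(1-\sigma))$ copies of $u$, and of ${\sf Poisson}(d\sigma)$ copies of $u'$. Differentiating the Poisson weights and using \eqref{eq:dual},
\[
\frac{\de I(v_\sigma)}{\de\sigma}=d\big[I(v_\sigma\circledast u')-I(v_\sigma\circledast u)\big]
=d\sum_na_n(1-\sM_n(v_\sigma))\big[\sM_n(z')^{k-1}-\sM_n(z)^{k-1}\big].
\]
Now use $v_\sigma\succeq v_0=\Phi_tz$, bound the last bracket by the mean value theorem, and integrate over $\sigma$.
\end{proof}

\noindent{\bf Large times.} We have ${\sf Z}(\Phi_tz)={\sf Z}(c)e^{-t/2}\exp(-d\sum_nb_n\sM_n(z)^{k-1})$. Hence, for $z\preceq z'$,
\[
{\sf Z}(\Phi_tz)-{\sf Z}(\Phi_tz')\le e^{-t/2}d(k-1)\,[{\sf Z}(z)-{\sf Z}(z')].
\]
Since $d\le k$, this gives $z^0_t=z^+_t$ for $t\ge t_1:=4\log k$.

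\medskip\noindent{\bf Small times.} In case $(a)$, set $t_0=0$. In case $(b)$, $\sn_t$ is a degraded version of an erasure channel whose reveal probability tends to $0$ with $t$. Since $\alpha_1<\adyn$, the greatest fixed point of the erasure recursion at density $\alpha_1$ then tends to $0$ as well. It bounds every $\sM_n(z^+_t)$. So there is $t_0\in(0,t_1)$, independent of $\alpha$, such that $d(k-1)\sM_n(z_t^+)^{k-2}\le1/2$ for all $n$ and all $t\le t_0$. By Lemma~\ref{lem:step}, $z_t^0=z_t^+$ for $t\le t_0$.

\medskip\noindent{\bf A contraction estimate.} Call $(z,z')$ \emph{admissible} if $z=\Phi_tv$ and $z'=\Phi_{t'}v'$, where $t_0\le t\le t'\le t_1$ and $v\preceq v'\preceq z^+_{t_1}$. We claim that there is $\lambda<1$ such that
\begin{equation}\label{eq:contract}
\sum_ng(\sM_n(z'))\,w_n\le\lambda\sum_nw_n\qquad\text{for all admissible pairs.}
\end{equation}
In case $(a)$ this holds with $\lambda=\alpha/\amask$. In case $(b)$ we prove it for all $\alpha$ below some constant greater than $\amask$. We need three estimates, whose constants depend only on $k$ and $\alpha_1$.

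\emph{First, $w_n\le w_1$ for all $n$, and $w_2\ge\delta_0w_1$ for some $\delta_0\in(0,1]$.} Write $z=\sn_{t_0}\circledast u$ and $z'=\sn_{t_0}\circledast u'$, with $u\preceq u'$. The posterior means $\rho,\rho'$ under $u,u'$ can be coupled so that $\E[\rho'|\rho]=\rho$. Let $F_n(\rho)=a_n\E_\rho m^{2n}$, where $m$ is the posterior mean of a bit with prior mean $\rho$ observed through $\sn_{t_0}$. Then $w_n=\E F_n(\rho')-\E F_n(\rho)$.

The output density $P$ and the product $Pm$ are affine in $\rho$, and $\partial_\rho m=(1-m^2)/(1-\rho^2)$. It follows that
\[
F_n''(\rho)=(1-\rho^2)^{-2}\,\E_\rho\big[m^{2n-2}(1-m^2)^2\big].
\]
In particular $F_n''\le F_1''$. With $\rho=\tanh h$, the ratio $F_2''/F_1''$ is the mean of $\tanh^2\omega$ under the density proportional to $\cosh^{-3}(\omega)\,e^{-(\omega-h)^2/(2t_0)}$. This mean is positive, is continuous in $h$, and tends to $1$ as $|h|\to\infty$. So it is at least some $\delta_0>0$. Jensen's inequality for $F_1-F_n$ and for $F_2-\delta_0F_1$ gives the two bounds.

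\emph{Second, $\sM_n(z')\le p_*/2$ for $n>n_0$, for some $n_0\ge2$.} For any fixed point of $\Phi_t$, the atom $\P(|m|=1)$ solves
\begin{equation}\label{eq:atom}
\vartheta(p)=\P_c(|m|=1).
\end{equation}
In case $(b)$ the right side is $0$, which forces $p=0$. So the moments of $z^+_{t_1}$ at density $\alpha_1$ tend to $0$, and they dominate those of $z'$.

\emph{Third, $\sM_1(z')-\sM_2(z')\ge2\delta_1$ for some $\delta_1\in(0,p_*/2]$.} This difference equals $\E\, m^2(1-m^2)$. The root has no constraints with probability at least $e^{-k}$. So the difference is at least $e^{-k}\min_{t\in[t_0,t_1]}(\sM_1(\sn_t)-\sM_2(\sn_t))>0$.

By the last two estimates, the indices with $|\sM_n(z')-p_*|\ge\delta_1$ include every $n>n_0$ and one of $n=1,2$. By the first estimate, their total weight is at least
\[
\delta_0w_1+\sum_{n>n_0}w_n\ge\frac{\delta_0}{n_0}\sum_nw_n .
\]
For these indices $g(\sM_n(z'))\le(1-\kappa)g(p_*)$, where $\kappa>0$ depends only on $k$ and $\delta_1$. So \eqref{eq:contract} holds with $\lambda=(1-\kappa\delta_0/n_0)\,\alpha/\amask$. This is less than one for all $\alpha$ below a constant greater than $\amask$, as claimed. From now on we fix such an $\alpha$.

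\medskip\noindent{\bf The least fixed point moves continuously.} Let $t_0\le t<t'\le t_1$. Set $v_0=z_t^0$ and $v_{\ell+1}=\Phi_{t'}v_\ell$. Since $v_1=v_0\circledast\sn_{t'-t}$, this sequence increases, and $I(v_1)-I(v_0)\le(t'-t)/2$. It stays below $z^0_{t'}$, and hence converges to $z^0_{t'}$.

Each pair $(v_{\ell-1},v_\ell)$ is admissible and satisfies $\Phi_{t'}v_{\ell-1}=v_\ell$. Lemma~\ref{lem:step} and \eqref{eq:contract} therefore give $I(v_{\ell+1})-I(v_\ell)\le\lambda[I(v_\ell)-I(v_{\ell-1})]$. Summing over $\ell$,
\begin{equation}\label{eq:lip}
I(z^0_{t'})-I(z^0_t)\le\frac{t'-t}{2(1-\lambda)} .
\end{equation}

\noindent{\bf Nearby fixed points coincide.} Let $t\in[t_0,t_1]$, and take $(z,z')=(z^0_t,z^+_t)$. Lemma~\ref{lem:step} and \eqref{eq:contract} give
\[
\sum_nw_n\le\Big(\lambda+d(k-1)\sup_n[\sM_n(z')-\sM_n(z)]\Big)\sum_nw_n .
\]
In both cases, \eqref{eq:atom} has a unique solution $p_\infty$. Hence $\sM_n(z')-\sM_n(z)\le\sM_n(z^+_{t_1})-p_\infty$, which tends to $0$ as $n\to\infty$. Also $\sM_n(z')-\sM_n(z)\le[I(z')-I(z)]/a_n$. So the supremum is small when $I(z')-I(z)$ is small. We obtain $\delta>0$, independent of $t$, such that $I(z_t^+)-I(z_t^0)\le\delta$ implies $z^+_t=z^0_t$.

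\medskip\noindent{\bf Conclusion.} Suppose that $z^+_{t'}=z^0_{t'}$ for some $t'\le t_1$. Let $t\in[t_0,t']$ satisfy $t'-t\le2(1-\lambda)\delta$. By \eqref{eq:lip},
\[
I(z^+_t)\le I(z^+_{t'})=I(z^0_{t'})\le I(z^0_t)+\delta,
\]
so $z^+_t=z_t^0$. Starting from $t'=t_1$, finitely many such steps cover $[t_0,t_1]$. \qed

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}

Transitivity is used only in the next lemma.

\begin{lemma}\label{lem:conc}
Let $x$ be a uniform symbol, observed as $y=t\varphi(x)+B(t)$, and let $\iota=-\log\P(x|y)$. If $\varphi$ is transitive, then $\Var(\iota)\le24\log q$ for all $t$.
\end{lemma}
\begin{proof}
By transitivity, the law of $\iota$ given $x$ does not depend on $x$, so we fix $x$. Put $v_a=\sqrt t(\varphi(a)-\varphi(x))$ and $X_a=\langle v_a,\omega\rangle-\|v_a\|^2/2$, where $\omega=B(t)/\sqrt t$. Then $\iota=\log\sum_ae^{X_a}$. Its gradient in $\omega$ is $\sum_a\pi_av_a$, where $\pi_a=\P(a|y)$.

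Since $X_x=0$, we have $\pi_a\le\min(1,e^{X_a})\le e^{X_a/2}$, and so $\E\pi_a\le e^{-\|v_a\|^2/8}$. The Gaussian Poincar\'e inequality and Jensen's inequality give $\Var(\iota)\le\sum_a\|v_a\|^2\,\E\pi_a$. The terms with $\|v_a\|^2\le16\log q$ contribute at most $16\log q$. Each of the others is at most $16q^{-2}\log q$, because $ue^{-u/8}$ decreases for $u\ge8$.
\end{proof}

The mean $\E\iota=H(x|y(t))$ decreases continuously from $\log q$ to $0$. For $\eps\in(0,1)$, let $t_\eps$ be a time at which it equals $\eps\log q$.

Let $\ell_r(T)$ be the radius-$r$ loss at the root, conditional on the shape of $T$. Let $\ell(T)$ be its decreasing limit, so that $\Ddiff=\E\ell(T)-(1-\alpha)\log q$.

\medskip\noindent{\bf Finite trees.} Suppose $T$ has $n$ variables and $m$ constraints. By \eqref{eq:immse}, the sum of $\ell$ over the $n$ choices of root is $(n-m)\log q$. Since $T$ is a local limit of finite graphs, its root is uniform given its finite unrooted shape. The mean degree of a variable is $km/n$, and $\E[\deg(o);|T|<\infty]=ds^k$. Hence
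\begin{equation}\label{eq:finite}
\E[\ell(T);|T|<\infty]=\E\Big[1-\frac{\deg(o)}k;\,|T|<\infty\Big]\log q=(s-\alpha s^k)\log q .
\end{equation}
We will show that
\begin{equation}\label{eq:infinite}
\E[\ell(T);|T|=\infty]=(1-s)\Big(1-\frac1{k-1}\Big)\log q+o(\log q).
\end{equation}

\noindent{\bf Upper bound in \eqref{eq:infinite}.} Fix $m\ge1$, put $n=(k-1)m+1$, and take $0<\eps<\eps'<m/n$. An infinite $T$ contains a connected sub-instance $\Lambda\ni o$ with $m$ constraints and $n$ variables. Let $\cD$ denote its coefficients and right-hand sides. Consider the denoiser that uses only $y_o$ before time $t_\eps$, and only $\cD$ and $y_\Lambda$ afterwards. By \eqref{eq:immse},
\[
\ell(T)\le(1-\eps)\log q+H(x_\Lambda|\cD,y_\Lambda(t_\eps)).
\]
For $j\in\Lambda$, list the symbols $a$ with $\P(a|y_j(t_\eps))\ge q^{-\eps'}$. Each list has at most $q^{\eps'}$ elements. By Lemma~\ref{lem:conc}, it contains $x_j$ with probability $1-o(1)$.

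Every nonempty set $S\subseteq\Lambda$ meets at least $|S|m/n$ constraints. This is clear for $S=\Lambda$. Otherwise, root $\Lambda$ at a variable outside $S$. Each variable of $S$ then has a parent constraint, and each constraint has $k-1\le n/m$ children.

The coefficients are independent of $x$ and of the lists. So a listed assignment that differs from $x$ exactly on $S$ solves $\Lambda$ with probability at most $(q-1)^{-|S|m/n}$. The expected number of wrong listed solutions is at most $\sum_{S\neq\emptyset}q^{\eps'|S|}(q-1)^{-|S|m/n}=o(1)$. By Fano's inequality, the conditional entropy above is $o(\log q)$. Now let $\eps\uparrow m/n$ and $m\to\infty$.

\medskip\noindent{\bf Lower bound in \eqref{eq:infinite}.} Fix $\eta\in(0,1)$, put $\eps=(1+\eta)/(k-1)$, and work at time $t=t_\eps$. We show that the rest of the tree says little about $x_o$, uniformly in $r$ and in $d\le k$.

Truncate $T$ at generation $r$. Let $\nu_j$ be the posterior of $x_j$ given the data in the subtree of $j$. Define
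\[
\iota_j=-\log_q\nu_j(x_j)\ge0,\qquad e_j=(\eps-\iota_j)_+\in[0,1].
\]
Thus $e_j$ measures how much better known $x_j$ is than an isolated symbol. The pairs $(x_j,\nu_j)$ at the children of the root are i.i.d. They are independent of the coefficients of the constraints at the root.

For such a constraint $a$, with children $j$, put
\[
u_a(v)=q\sum_z\prod_j\nu_j(z_j)\,\mathbf 1\Big\{A_{ao}v+\sum_jA_{aj}z_j=b_a\Big\}.
\]
This is the density of the data in the branch of $a$ given $x_o=v$, relative to their unconditional law. With $\pi=\P(\,\cdot\,|y_o)$, Bayes' rule reads
\begin{equation}\label{eq:bp}
\nu_o(v)=\frac1Z\,\pi(v)\prod_au_a(v).
\end{equation}
Given the degree of the root, $Z$ is the joint density of $y_o$ and the branches, relative to the product of their laws. Therefore $\E[1/Z]\le1$.

Let $U_a=(\sum_je_j-\eta)_+$, so that $1-\sum_j\iota_j\le U_a$. In $u_a(x_o)$, the true assignment of the children contributes $q^{1-\sum_j\iota_j}$. Any other assignment satisfies the equation with probability at most $1/(q-1)$ over the coefficients. Hence
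\[
\E\big[u_a(x_o)\,\big|\,(x_j,\nu_j)_j\big]\le q^{U_a}+2\le3q^{U_a}.
\]
Put $\xi_a=(\log_qu_a(x_o)-U_a)_+$ and $\xi_0=(-\log_qZ)_+$. Using $(\log X)_+\le\log(1+X)$ and Jensen's inequality, we get $\E\xi_a\le\log_q4$ and $\E\xi_0\le\log_q2$. By \eqref{eq:bp},
\[
e_o\le\min\Big(1,\ \zeta+\sum_aU_a\Big),\qquad \zeta:=\big(\eps+\log_q\pi(x_o)\big)_++\xi_0+\sum_a\xi_a .
\]
Lemma~\ref{lem:conc} gives $\E\zeta\le C_k/\sqrt{\log q}$, for a constant $C_k$ depending only on $k$.

Choose $K$ with $k^2e^{-K\eta}\le1/4$. Let $\psi(u)=e^{Ku}-1$, and let $f_r=\E\psi(e_o)$ for the tree of depth $r$. The slope of $\psi$ on $[0,1]$ is at most $Ke^K$. Also $\psi((u-\eta)_+)\le e^{-K\eta}\psi(u)$ for $u\ge0$, so that
\[
\E\psi(U_a)\le e^{-K\eta}\big[(1+f_{r-1})^{k-1}-1\big].
\]
Since the number of branches is Poisson, $\E\psi(\sum_aU_a)=\exp(d\,\E\psi(U_a))-1$. With $\epsilon_q=C_kKe^K/\sqrt{\log q}$, we obtain $f_0\le\epsilon_q$ and
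\[
f_r\le\epsilon_q+\exp\Big(\frac{(1+f_{r-1})^{k-1}-1}{4k}\Big)-1 .
\]
The right side is at most $\epsilon_q+f_{r-1}/2$ when $f_{r-1}$ is below a constant depending on $k$. For large $q$, induction gives $f_r\le2\epsilon_q$ for every $r$. In particular $\E U_a\le2k\epsilon_q/K$.

Now let $\cD$ be all the data in $\cF_r(t)$ except $y_o$. The branches are independent given $x_o$, so
\[
I(x_o;\cD|T)\le d\,\E\log u_a(x_o)\le d\,(\E U_a+\E\xi_a)\log q=o(\log q),
\]
uniformly in $r$. Write $I_T$ for mutual information at a fixed shape $T$. At times before $t$, revealing $\cD$ can only decrease the loss at the root, and makes the earlier observations of the other variables redundant. Applying \eqref{eq:immse} to the single variable $x_o$ gives
\[
\ell_r(T)\ge I_T(x_o;y_o(t)|\cD)\ge(1-\eps)\log q-I_T(x_o;\cD).
\]
Take expectations over the event $\{|T|=\infty\}$, and let $r\to\infty$. Then let $q\to\infty$, and finally $\eta\to0$. This proves \eqref{eq:infinite}.

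\medskip\noindent{\bf Conclusion.} Equations \eqref{eq:finite} and \eqref{eq:infinite} give $\Ddiff/\log q\to\Gamma_k(\alpha)$. For $\alpha\le\aperc$ the tree is almost surely finite, so $s=1$, $\Gamma_k=0$, and there is no reconstruction.

For $\alpha>\aperc$, write $s=e^{-2v}$ with $v>0$, so that $k\alpha=2v/(1-s^{k-1})$. The inequality $\Gamma_k>0$ then becomes
\[
(k-1)\,v\coth v+(k-1)v\coth((k-1)v)>k .
\]
It holds because $u\coth u>1$ for $u>0$. By Proposition~\ref{prop:basic}$(a)$, each $\alpha\in(\aperc,\adyn)$ therefore has reconstruction at some time, once $q$ is large. \qed

\subsection{Proof of Theorem \ref{thm:noise}}

\noindent{\bf Counting.} By the girth assumption, all balls $\Lambda_i$ induce isomorphic trees, on $n\ge40\tau$ vertices. The vertex $i$ is the unique center of its tree, so distinct vertices have distinct balls.

A set $S\subseteq\Lambda_i$ that spans $e(S)$ edges touches $d|S|-e(S)$ edges. Hence the elements of $\Sol(\Lambda_i)$ have $q^{h(S)}$ distinct restrictions to $S$, where $h(S)=|S|-e(S)/d$. All these restrictions have equally many extensions. In particular $|\Sol(\Lambda_i)|=q^{n\theta}$, where
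\[
\theta=1-\frac{n-1}{nd},\qquad 1+\frac1n\le2\theta\le2 .
\]
For nonempty $S$ we have $e(S)\le|S|-1$, and so
\begin{equation}\label{eq:balanced}
h(S)\ge\theta|S|+\frac{n-|S|}{nd}.
\end{equation}

\noindent{\bf Rescaling.} Put $L=\log q$, and divide both time and $\hat y$ by $L$. The sampler becomes
\[
\hat y_j(t,a)=W_j(t,a)+D_j(t,a),\qquad D_j(t,a)=\int_0^tm_j(t',a)\,\de t',\qquad t\in[0,\tau].
\]
Here the $W_j(\cdot,a)$ are independent Brownian motions with variance $t/L$, and $m_j(t,a)\in[0,1]$ is the output of the denoiser. It is a marginal of the measure on $\Sol(\Lambda_j)$ with weights $q^{\sum_l\hat y_l(t,z_l)}$. We will show that the accumulated drift $D$ stays small.

A centered Gaussian $X$ with variance $v/L$ satisfies $\E q^{\beta X}=q^{\beta^2v/2}$. For $u\ge0$ it satisfies $q^{-u^2/(2v)-o(1)}\le\P(X\ge u)\le q^{-u^2/(2v)}$.

For a ball $\Lambda$ and $z\in\Sol(\Lambda)$, put $H_t(z)=\sum_{j\in\Lambda}W_j(t,z_j)$. Define
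\[
u_t=\sqrt{2\theta t},\qquad u_t^*=\min(t,u_t),\qquad f_t(u)=u+\theta-\frac{u^2}{2t},\qquad F_t=f_t(u^*_t).
\]
Thus $F_t=\theta+t/2$ for $t\le2\theta$, and $F_t=u_t$ for $t\ge2\theta$. In both cases $F_t\ge u_t$. We say that $z$ is \emph{$\eta$-high at time $t$} if $H_t(z)\ge nu_t-\eta$. Fix the constants
\[
\eta=(32n^2d)^{-2},\qquad w=\frac\eta n,\qquad\gamma=\frac{w^2}{64\tau},\qquad\delta=\frac\gamma{4n},\qquad\xi=\frac\delta{12n},
\]
and let $t_*=2\theta-w\ge1$. Below, $c>0$ depends only on $d,\tau,r$ and may change from line to line, and $q$ is large. The next lemma concerns the noise $W$ alone.

\begin{lemma}\label{lem:land}
Fix two balls $\Lambda=\Lambda_i$ and $\Lambda'$, possibly equal. With probability at least $1-q^{-c}$, the following hold for all $t,t'\in[\xi,\tau]$. Sums are over $\Sol(\Lambda)$.
\begin{enumerate}
\item[$(a)$] $\sum_zq^{H_t(z)}\ge q^{nF_t-\xi}$.
\item[$(b)$] If $t\le t_*$, then $\sum_{z:\,z_i=a}q^{H_t(z)}\le q^{nF_t-\gamma}$ for every symbol $a$.
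\item[$(c)$] If $t\ge t_*$, the sum of $q^{H_t(z)}$ over the $z$ that are not $\eta$-high at time $t$ is at most $q^{nF_t-\gamma}$.
\item[$(d)$] Let $z\in\Sol(\Lambda)$ be $\eta$-high at time $t\ge1$, and let $z'\in\Sol(\Lambda')$ be $\eta$-high at time $t'\ge1$. If $z_j=z_j'$ for some $j\in\Lambda\cap\Lambda'$, then $\Lambda=\Lambda'$ and $z=z'$.
\item[$(e)$] If $z\in\Sol(\Lambda)$ is $2\delta$-high at both times $t,t'\ge1$, then $|t-t'|\le20\tau\delta/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove each statement at fixed times. The bounds are uniform in these times, and remain valid when the thresholds are moved by a sufficiently small constant. This is enough. Indeed, take a union bound over a grid of mesh at most $1/L$ that contains the endpoints of the time ranges. With probability $1-e^{-cL^2}$, none of the at most $2nq$ Brownian motions moves by more than a given small constant between grid points.

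$(a)$ Let $u=u_t^*-\xi/(2n)>0$, so that $u^2/(2t)\le\theta-c$. The events $W_j(t,a)\ge u$ are independent, with probability $\varpi=q^{-u^2/(2t)-o(1)}$. Let $X$ count the $z$ with $W_j(t,z_j)\ge u$ for all $j$. Then $\E X=q^{n\theta}\varpi^n$. Sorting pairs by the set $S$ on which they agree, and using \eqref{eq:balanced},
\[
\frac{\Var X}{(\E X)^2}\le\sum_{S\ne\emptyset}q^{-h(S)}\varpi^{-|S|}\le q^{-c}.
\]
By Chebyshev's inequality, $q^{nu}X\ge q^{nf_t(u)-o(1)}$ with probability $1-q^{-c}$. Finally $nf_t(u)\ge nF_t-\xi/2$, because $f_t'\le1$ on $[0,\infty)$.

$(b)$ Call the sum $Z_a$, and let $\beta=w/4$. Write $H^S_t$ for the part of $H_t$ coming from the vertices in $S$. By subadditivity of $u\mapsto u^\beta$,
\[
\sum_aZ_a^{1+\beta}=\sum_zq^{H_t(z)}Z_{z_i}^\beta\le\sum_z\sum_{S\ni i}q^{H_t(z)+\beta H_t^S(z)}\Big(\sum_{z'}q^{H_t^{\Lambda\setminus S}(z')}\Big)^\beta,
\]
where $z'$ ranges over the solutions that agree with $z$ exactly on $S$. The inner sum is independent of the factor in front of it. Its mean is at most $q^{n\theta-h(S)+(n-|S|)t/2}$. By Jensen's inequality,
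\[
\E\sum_aZ_a^{1+\beta}\le q^{(1+\beta)nF_t}\sum_{S\ni i}q^{\beta[|S|t(1+\beta)/2-h(S)]}\le2^nq^{(1+\beta)nF_t-w^2/16}.
\]
The last step uses \eqref{eq:balanced} and $t(1+\beta)/2\le\theta-w/4$. Now apply Markov's inequality.

$(c)$ Let $u=u_t-w>0$. For $t\ge t_*$ we have $u_t\le\theta+t/2\le t+w/2$, and so $u\le u_t^*-w/2$. With $\beta=u/t\in(0,1)$, the sum in question is at most $q^{(1-\beta)nu}\sum_zq^{\beta H_t(z)}$. The mean of this bound is $q^{nf_t(u)}$. Since $F_t-f_t(u)\ge(u_t^*-u)^2/(2t)\ge w^2/(8\tau)$, Markov's inequality applies.

$(d)$ Put $G_j=W_j(t,z_j)/\sqrt{2t}$. By the chi-squared tail bound and a union bound, with probability $1-q^{-c}$ every $z$ has $\sum_jG_j^2\le n\theta+\eta$. If $z$ is also $\eta$-high and $t\ge1$, then
\[
\sum_j(G_j-\sqrt\theta)^2\le\eta+\eta\sqrt{2\theta/t}\le3\eta .
\]
So every $G_j$ is at least $\sqrt\theta-\sqrt{3\eta}$. For given $z$ and $j$, this has probability at most $q^{-\theta+4\sqrt\eta}$. The same reasoning applies to $z'$ at time $t'$.

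Suppose that $(\Lambda,z)\ne(\Lambda',z')$, and that they agree exactly on $S\ne\emptyset$. Then $|S|<n$. By \eqref{eq:balanced}, there are at most $q^{(2n-|S|)\theta-1/(nd)}$ such pairs. Each involves $2n-|S|$ independent Brownian motions: those of $z$, and those of $z'$ outside $S$. The expected number of pairs for which all of these are large is at most $q^{8n\sqrt\eta-1/(nd)}\le q^{-c}$. Sum over $S$.

$(e)$ Suppose $t'-t\ge20\tau\delta/n$. Then $\rho:=\sqrt{t/t'}\le1-10\delta/n$. The variable $H_t(z)/\sqrt t+H_{t'}(z)/\sqrt{t'}$ has variance $2n(1+\rho)/L$. If $z$ is $2\delta$-high at both times, this variable is at least $2n\sqrt{2\theta}\,(1-2\delta/n)$. The probability of this is at most $q^{-E}$, where
\[
E=n\theta\,\frac{2(1-2\delta/n)^2}{1+\rho}\ge n\theta\,\frac{1-4\delta/n}{1-5\delta/n}\ge n\theta+\theta\delta .
\]
A union bound over the $q^{n\theta}$ solutions finishes the proof.
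\end{proof}

Fix an edge $\{o,o'\}$, and put $R=2r\lceil4\tau/\delta\rceil+1$. The number of vertices in $\Ball(o,R)$ is bounded in terms of $d,\tau,r$. We may therefore assume the conclusions of Lemma~\ref{lem:land} for all pairs of balls centered there.

Say that a vertex $j$ is \emph{quiet at time $\sigma$} if $D_j(\sigma,a)\le\delta$ for all $a$. Since $D$ increases, $j$ is then quiet at all earlier times. Say that a symbol $a$ is \emph{active at $j$} if some $z\in\Sol(\Lambda_j)$ with $z_j=a$ is $\eta$-high at some time in $[1,\tau]$.

\medskip\noindent{\bf Inactive symbols receive almost no drift.} Let $j\in\Ball(o,R)$, and suppose that all of $\Lambda_j$ is quiet at time $\sigma$. Up to that time, the drift multiplies each weight $q^{H_t(z)}$ by a factor between $1$ and $q^{n\delta}$. Note that $n\delta+\xi\le\gamma/2$. By parts $(a)$--$(c)$ of the lemma, for $t\in[\xi,\sigma]$,
\begin{equation}\label{eq:mbound}
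m_j(t,a)\le q^{-\gamma/2}+\mathbf 1\{t\ge t_*\}\sum_zq^{H_t(z)+\sum_lD_l(t,z_l)-nu_t+\xi}.
\end{equation}
The sum is over the $z\in\Sol(\Lambda_j)$ with $z_j=a$ that are $\eta$-high at time $t$. If $a$ is inactive at $j$, this sum is empty, and so $D_j(\sigma,a)\le\xi+\tau q^{-\gamma/2}\le2\xi$.

\medskip\noindent{\bf Active symbols receive drift only briefly.} Suppose that $\Ball(i,2r)\subseteq\Ball(o,R)$, and that all of $\Ball(i,2r)$ is quiet at time $\sigma$. We claim that
\begin{equation}\label{eq:improve}
D_i(\sigma,a)\le3\delta/4\qquad\text{for all }a.
\end{equation}
Only active symbols $a$ need an argument. By part $(d)$, exactly one $z\in\Sol(\Lambda_i)$ with $z_i=a$ is ever $\eta$-high in $[1,\tau]$. For $j\in\Lambda_i\setminus\{i\}$ we have $\Lambda_j\ne\Lambda_i$, so part $(d)$ also shows that $z_j$ is inactive at $j$. The previous step applies to each such $j$. Hence
\[
\sum_{j\in\Lambda_i}D_j(t,z_j)\le\delta+2n\xi\qquad\text{for }t\le\sigma.
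\]
Since $(2n+1)\xi\le\delta/4$, the term of $z$ in \eqref{eq:mbound} is at most $q^{-\delta/2}$ unless $z$ is $2\delta$-high. By part $(e)$, the times in $[1,\tau]$ at which $z$ is $2\delta$-high lie in an interval of length $20\tau\delta/n\le\delta/2$. On that interval, and on $[0,\xi]$, we use $m_i\le1$. Therefore
\[
D_i(\sigma,a)\le\delta/2+\xi+\tau\big(q^{-\gamma/2}+q^{-\delta/2}\big)\le3\delta/4,
\]
which proves \eqref{eq:improve}.

\medskip\noindent{\bf Conclusion.} Each $D_j(\cdot,a)$ grows at rate at most one. Suppose that all of $\Ball(o,R')$ is quiet at time $\sigma$, where $2r\le R'\le R$. By \eqref{eq:improve}, all of $\Ball(o,R'-2r)$ is then quiet at time $\min(\sigma+\delta/4,\tau)$. Every vertex is quiet at time $0$. After $\lceil4\tau/\delta\rceil$ steps, we find that $o$ and $o'$ are quiet at time $\tau$.

With probability $1-q^{-c}$, we also have $\max_aW_j(\tau,a)\ge\sqrt{2\tau}-\delta$ for $j=o,o'$. Both output symbols then satisfy $W_j(\tau,\hat x_j)\ge\sqrt{2\tau}-2\delta$. There are $q^{2-1/d}$ pairs of symbols that agree on the edge $\{o,o'\}$. Each pair reaches this level at both ends with probability at most $q^{-2+6\delta}$. Since $6\delta<1/(2d)$, with probability $1-q^{-c}$ no such pair does, and the constraint is violated. \qed

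\end{document}
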